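# Non-Asymptotic Bounds for Cross-Entropy Estimation with Recurrent Language Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy (CE) of a neural language model is usually estimated by sampling. Anonymous (n.d.) states that, for an LSTM/GRU test model, the sample size needed is linear in a norm $K$ of the output matrix and, for finite strings, in the prefixial norm $m$ of the target. We give a short, self-contained analysis that treats finite and infinite strings with one estimator. It yields the stated rates multiplied by a factor no larger than $\max(1,\mathrm{CE})$, with explicit constants. We also prove that this factor cannot be dropped, so the theorem cannot be proved exactly as printed. Its finite-string part is false, and its infinite-string part holds only if $\tilde O$ may hide a factor of order $K$. The correct worst-case dependence is quadratic in both norms and does not involve the alphabet size.

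## 1 Introduction

Cross-entropy measures how well a test model $Q$ predicts text drawn from a target $P$. It can be computed exactly for deterministic and unambiguous probabilistic automata (Carrasco, 1997; Cortes et al., 2006). For neural models one relies on sampling, and the number of samples becomes the main concern.

Several recent works study such estimation problems. Amini et al. (2025) and Re et al. (2026) use token-level decompositions for variance reduction. Price et al. (2026) bound the query complexity of estimating total variation distance. The closest work to ours is Anonymous (n.d.), called *the source* below. It considers two quantities.

**1. Without an end-of-sequence token.** For a horizon $L\ge1$,

$$CE_L(P,Q)=\frac1L\,\mathbb E_{w\sim P^{(L)}}\log\frac1{Q^{(L)}(w)}. \tag{1}$$

**2. With an end-of-sequence token.**

$$CE(P,Q)=\mathbb E_{w\sim P}\log\frac1{Q(w)}. \tag{2}$$

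Theorem 1 of the source asserts that, when $Q$ is an LSTM/GRU, these can be estimated within $\epsilon$, with probability at least $1-\delta$, from

$$\tilde O(K/\epsilon^2)\qquad\text{and}\qquad\tilde O(mK/\epsilon^2) \tag{3}$$

oracle samples respectively. Section 2 defines $K$, $m$ and the oracles. The source's argument, the only one we know of, uses two versions of Carrasco's decomposition lemma, two estimators, two concentration lemmas based on Hoeffding's inequality, and a bound on a smoothness parameter.

**Question:** *Can one elementary argument cover both cases, and how much of (3) is true?*

Section 3 gives such an argument. The main simplification is to replace the empty prefix, whenever it is sampled, by a complete string. In both cases the CE then becomes a known multiple of the mean loss of a single token. Section 4 shows that the resulting bound is optimal up to a constant and gives counterexamples to (3).

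The plan of averaging a bounded token loss comes from the source, and the decomposition over prefixes goes back to Carrasco (1997). Softmax bounds in terms of output weights and temperature also appear in Zekri et al. (2024). Our tail bound uses the method of Chernoff (1952), and sample sizes that depend on the mean are classical (Dagum et al., 2000). The lower bound applies Le Cam's two-point method (see Tsybakov, 2009) to a biased coin; compare Canetti et al. (1995) and Price et al. (2026). No result of these works is assumed.

## 2 Background

Let $\Sigma$ be a finite alphabet. Put $\Delta=\Sigma\cup\{\mathsf{eos}\}$ when there is an end-of-sequence token, and $\Delta=\Sigma$ otherwise. We write $u\preceq x$ when $u$ is a prefix of $x$, possibly equal to $x$. Logarithms are natural.

### 2.1 Stochastic Languages and their oracles

**1. Infinite stochastic languages (ISLs).** An ISL $P$ is a distribution on infinite strings, and $P^{(i)}$ is the law of its first $i$ symbols. The oracle $\mathtt{GEN}(P,L)$ picks $i$ uniformly in $\{1,\dots,L\}$ and returns a draw from $P^{(i)}$.[^1] In this case we set $m=1$ and let $\mu$ denote (1).

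**2. Finite stochastic languages (FSLs).** An FSL $P$ is a distribution on $\Sigma^*$. Its prefixial norm

$$m=\sum_{u\in\Sigma^*}P(u\Sigma^*)\ \ge 1$$

is assumed finite. The oracle $\mathtt{PSO}(P)$ returns $u$ with probability $P(u\Sigma^*)/m$. Draws from $P$ itself are also available and count as oracle calls. In this case $\mu$ denotes (2).

As with the source's estimators, an estimator is given $Q$ and $L$ or $m$, and otherwise learns about $P$ only through oracle calls.

[^1]: This is the distribution used in equation (4) of the source. Its Definition 4, read literally, produces lengths $2,\dots,L$. Cutting that output to its first symbol with probability $1/L$ gives the distribution used here. Our lower bound holds for either version.

### 2.2 LSTMs/GRUs

The test model has a hidden state $F(w)\in\mathbb R^n$, a temperature $T>0$, and an output matrix $W\in\mathbb R^{n\times|\Delta|}$ with columns $W_\sigma$. It predicts

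$$Q(\sigma\mid w)=\frac{e^{z_\sigma}}{\sum_{\tau\in\Delta}e^{z_\tau}},\qquad z_\sigma=\frac{W_\sigma^\top F(w)}T.$$

As in the source, hidden states lie in $\mathcal B_n=[-1,1]^n$. This holds whenever the initial hidden state does. Indeed, an LSTM outputs a gate times a hyperbolic tangent, and a GRU outputs a coordinatewise convex combination of its previous state and a hyperbolic tangent.

The norm in (3) is

$$K=\frac1T\inf_{1/p+1/q=1}\|W\|_{\infty,p}\,\|\mathcal B_n\|_q.$$

Here $\|\mathcal B_n\|_q=\sup_{h\in\mathcal B_n}\|h\|_q$, and $\|W\|_{\infty,p}$ is the $p$-norm of the vector $(\max_\sigma|W_{i\sigma}|)_{i\le n}$. In particular, $\|W_\sigma\|_p\le\|W\|_{\infty,p}$ for every $\sigma$. We assume $K>0$, since otherwise every prediction is uniform and no sampling is needed.

## 3 Non-asymptotic convergence bounds for CE estimation

We first bound the sample size for any test model with bounded losses, and then specialize to LSTMs/GRUs.

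### 3.1 A model-agnostic bound with a single estimator

Define the loss of a nonempty string to be that of its last token:

$$\ell(w\sigma)=-\log Q(\sigma\mid w)\ \ge0.$$

Draw a nonempty string $U$ as follows.

- **ISLs:** return a draw from $\mathtt{GEN}(P,L)$.
- **FSLs:** draw from $\mathtt{PSO}(P)$. If the result is nonempty, return it. Otherwise draw $w\sim P$ and return $w\,\mathsf{eos}$.

Let $x$ denote a complete random string: $x\sim P^{(L)}$ for ISLs, and $x=w\,\mathsf{eos}$ with $w\sim P$ for FSLs. For every nonempty $u$,

$$\Pr(U=u)=\begin{cases}\Pr(u\preceq x)/L&\text{for ISLs},\\ \Pr(u\preceq x)/m&\text{for FSLs}.\end{cases}$$

For strings without $\mathsf{eos}$, this is the definition of the oracle. For $u=w\,\mathsf{eos}$, both sides equal $P(w)/m$, because $\mathtt{PSO}(P)$ returns the empty string with probability $1/m$.

The negative log-probability of $x$ under $Q$ is the sum of $\ell(u)$ over the nonempty prefixes $u$ of $x$. All terms are nonnegative, so its expectation is $\sum_u\Pr(u\preceq x)\ell(u)$. Hence, in both cases,

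$$\mu=m\,\mathbb E\,\ell(U). \tag{4}$$

Given independent copies $U_1,\dots,U_N$ of $U$, we therefore use

$$\hat\mu=\frac mN\sum_{j=1}^N\ell(U_j). \tag{5}$$

**Lemma 1.** *Suppose that all losses lie in an interval of length $B>0$. Let $\epsilon,\delta\in(0,1)$ and $H=\max\{1,\min(\mu,mB)\}$. If $N\ge4mBH\epsilon^{-2}\log(2/\delta)$, then $|\hat\mu-\mu|\le\epsilon$ with probability at least $1-\delta$.*

See Appendix A.1 for the proof.

### 3.2 The norm-dependent bound

For an LSTM/GRU, the losses lie in an interval of length $4K$.

**Lemma 2.** *Every nonempty string $u$ satisfies $\big|\ell(u)-\log|\Delta|\big|\le2K$.*

See Appendix A.2 for the proof. Taking $B=4K$ in Lemma 1 gives the main result.

**Theorem 1.** *Let $P$ be any ISL, or any FSL with finite prefixial norm. Let $Q$ be a language of the same kind generated by an LSTM/GRU, and let $\epsilon,\delta\in(0,1)$. If*

$$N\ \ge\ 16\,H\cdot\frac{mK}{\epsilon^2}\,\log\frac2\delta,\qquad H=\max\{1,\min(\mu,4mK)\}, \tag{6}$$

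*then $|\hat\mu-\mu|\le\epsilon$ with probability at least $1-\delta$. The estimator uses:*

1. *for ISLs, where $m=1$, exactly $N$ calls to $\mathtt{GEN}(P,L)$;*
2. *for FSLs, $N$ calls to $\mathtt{PSO}(P)$ and at most $N$ draws from $P$.*

The relation to the printed rates (3) depends on what $\tilde O$ may hide.

**Bounded cross-entropy.** If $\mu$ is bounded by a constant or a polylogarithmic factor, (6) gives both rates in (3).

**Hidden powers of $\log(1/\gamma)$.** Let $\gamma=\inf_{w,\sigma}Q(\sigma\mid w)$. Lemma 2 of the source writes $\tilde O(\log(1/\gamma)/\epsilon^2)$ where Hoeffding's inequality gives order $\log^2(1/\gamma)/\epsilon^2$. That step is valid if $\tilde O$ hides $\log(1/\gamma)$. By (4), $\mu\le m\log(1/\gamma)$. Under this convention, (6) therefore gives the first rate in (3) in full. It gives the second with $m^2$ in place of $m$, which is the power in the source's own Lemma 3.

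**Nothing hidden.** Since $H\le1+4mK$, the sample size

$$\left\lceil16\,mK(1+4mK)\,\epsilon^{-2}\log(2/\delta)\right\rceil$$

always suffices, whatever the size of the alphabet.

## 4 Lower bounds for CE estimation

The factor $H$ is necessary for every estimator, including adaptive and randomized ones.

**Theorem 2.** *Fix $T>0$, $L\ge1$, $\epsilon\in(0,1)$, $\delta\in(0,1/4)$, $r\ge12$ and $\theta\in[3/r,1/4]$. For FSLs fix an integer $k\ge1$, and for ISLs put $k=1$. Over $\Sigma=\{a,b\}$ there exist:*

- *a test model with $K=4r$, depending only on $r$ and $T$, that can be realized by a one-unit LSTM and by a one-unit GRU;*
- *two targets whose cross-entropies lie in $[\theta kr,3\theta kr]$, both with $m=k+1$ in the FSL case.*

*Any estimator that makes at most $N$ oracle calls, and is $\epsilon$-accurate with probability at least $1-\delta$ on each of these targets, satisfies*

$$N\ \ge\ \frac{\theta k^2r^2}{36\,\epsilon^2}\log\frac1{4\delta}\ \ge\ \frac H{864}\cdot\frac{mK}{\epsilon^2}\log\frac1{4\delta}, \tag{7}$$

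*where $H$ is computed for either target.*

See Appendix A.3 for the proof. For $\delta\le1/8$, the bounds (6) and (7) agree up to an absolute constant.

Now fix $\epsilon$, $\delta$ and $\theta=1/4$.

- **ISLs.** As $r$ grows with $|\Sigma|$, $n$, $T$ and $L$ fixed, $\Omega(K^2)$ calls are needed. The first rate in (3) thus fails if the hidden factors are polylogarithmic in these parameters and $K$. In this example $\log(1/\gamma)$ has order $K$, so hiding it conceals a full power of the norm.
- **FSLs.** As $k$ grows with $Q$ fixed, $\Omega(m^2)$ calls are needed. The second rate in (3) thus fails even if the hidden factors depend arbitrarily on $Q$.

## Conclusion

With or without an end-of-sequence token, CE estimation reduces to averaging one token loss whose range has length at most $4K$. One identity and two short lemmas give a sample size of order $mKH\epsilon^{-2}\log(2/\delta)$. A model with a single hidden unit shows that this order cannot be improved in general.

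## Limitations

**a. On the printed statement.** We prove a corrected form of the source's theorem. The unrestricted linear rates in (3) are ruled out by Theorem 2.

**b. On prior information.** Like the source, we assume that $m$ is known and that $\mathtt{PSO}$ is available. Choosing $N$ from (6) below its worst-case value also requires an upper bound on $\mu$.

**c. On the lower bound.** Theorem 2 is a worst-case statement about sample access. Particular targets, or access to the target's probabilities, may allow fewer calls.

## References

A. Amini, T. Vieira, and R. Cotterell. 2025. Better estimation of the Kullback–Leibler divergence between language models. In *NeurIPS*. arXiv:2504.10637.

Anonymous. n.d. Non-asymptotic convergence bounds for cross-entropy estimation between neural auto-regressive language models: Theoretical analysis. ACL submission.

R. Canetti, G. Even, and O. Goldreich. 1995. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 53.

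R. Carrasco. 1997. Accurate computation of the relative entropy between stochastic regular grammars. *RAIRO Informatique Théorique et Applications*, 31.

H. Chernoff. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23.

C. Cortes, M. Mohri, A. Rastogi, and M. D. Riley. 2006. Efficient computation of the relative entropy of probabilistic automata. In *LATIN 2006*.

P. Dagum, R. Karp, M. Luby, and S. Ross. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29.

E. Price, K. Tian, Z. Xun, and Y. Zhu. 2026. Total variation distance estimation in autoregressive models. arXiv:2607.19510.

F. I. Re, S. Ghosh, T. Vieira, and R. Cotterell. 2026. Estimating great expectations under autoregressive language models with potentials. arXiv:2610.11399.

A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

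O. Zekri, A. Odonnat, A. Benechehab, L. Bleistein, N. Boullé, and I. Redko. 2024. Large language models as Markov chains. arXiv:2410.02724.

## A Technical Results

### A.1 Proof of Lemma 1

Put $Y=(\ell(U)-\inf\ell)/B\in[0,1]$ and $\nu=\mathbb EY$. We have $\nu\le1$, and (4) together with $\inf\ell\ge0$ gives $\nu\le\mu/(mB)$. Thus $\nu\le H/(mB)$.

For $|t|\le1$, the inequalities $e^y\le1+y+y^2$ on $[-1,1]$ and $Y^2\le Y$ give

$$\mathbb Ee^{t(Y-\nu)}\le e^{-t\nu}\big(1+(t+t^2)\nu\big)\le e^{t^2\nu}.$$

By (4), $\hat\mu-\mu=mB(\bar Y-\nu)$, where $\bar Y$ is the mean of $N$ independent copies of $Y$. Markov's inequality applied to $e^{tN(\bar Y-\nu)}$, with $t=\pm\epsilon/(2H)$, yields

$$\Pr\big(\pm(\hat\mu-\mu)\ge\epsilon\big)\le\exp\!\Big(\frac{N(t^2H-|t|\epsilon)}{mB}\Big)=\exp\!\Big(-\frac{N\epsilon^2}{4mBH}\Big)\le\frac\delta2.$$

Adding the two tails proves the lemma. ∎

### A.2 Proof of Lemma 2

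For every conjugate pair $(p,q)$, Hölder's inequality gives $T|z_\sigma|\le\|W\|_{\infty,p}\|\mathcal B_n\|_q$. Hence $|z_\sigma|\le K$. Each of the $|\Delta|$ summands in

$$\ell(w\sigma)=\log\sum_{\tau\in\Delta}e^{z_\tau-z_\sigma}$$

therefore lies in $[e^{-2K},e^{2K}]$. ∎

This completes the proof of Theorem 1.

### A.3 Proof of Theorem 2

**The test model.** Take one hidden unit. Set all input weights, recurrent weights and gate biases to zero, so that every gate equals $1/2$. The remaining bias can set the candidate value to any constant in $(-1,1)$.

For the GRU, let the candidate and the initial state equal $1/4$. For the LSTM, let the candidate and the initial cell equal $g=\operatorname{artanh}(1/2)<1$, and let the initial hidden state be $1/4$. The cell then stays at $g$, and the hidden state stays at $\frac12\tanh g=1/4$. In both models $F\equiv1/4$.

Set $W_b=-4rT$ and all other output weights to zero. Then $K=4r$, the logit of $b$ is $-r$, and every other logit is $0$. In the FSL case, each step emits $\mathsf{eos}$ with probability above $1/3$, so $Q$ is an FSL.

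**The targets.** Let $P_s$ choose the letter $b$ with probability $s$ and the letter $a$ otherwise. It outputs $k$ copies of that letter in the FSL case, so that $m=k+1$, and infinitely many in the ISL case. Its cross-entropy is

$$\mu_s=c+skr,\qquad c=\begin{cases}\log(1+e^{-r})&\text{for ISLs},\\(k+1)\log(2+e^{-r})&\text{for FSLs}.\end{cases}$$

In both cases $0<c\le2k$.

Put $\eta=3\epsilon/(kr)\le\theta$ and $\theta'=\theta+\eta$. The two targets are $P_\theta$ and $P_{\theta'}$. Their cross-entropies differ by $3\epsilon$. Since $\theta r\ge3$ and $\theta'\le2\theta$, both lie in $[\theta kr,3\theta kr]$.

**Reduction to coin tosses.** Every oracle call for $P_s$ can be simulated from one toss of a coin of bias $s$, which selects the letter, and an independent length whose law does not depend on $s$. The estimator's other inputs are the same for both targets. Its output is therefore a randomized function of $N$ tosses $y\in\{0,1\}^N$, and this function is the same for both targets.

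Let $\pi$ and $\pi'$ be the laws of $y$ for biases $\theta$ and $\theta'$. Let $\phi(y)$ be the probability, given $y$, that the output is within $\epsilon$ of $\mu_\theta$. No output is within $\epsilon$ of both cross-entropies, so $\mathbb E_\pi(1-\phi)\le\delta$ and $\mathbb E_{\pi'}\phi\le\delta$.

Put $\rho=\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}$. Writing $1=\phi+(1-\phi)$ and applying Cauchy–Schwarz to each part gives

$$\rho^N=\sum_y\sqrt{\pi(y)\pi'(y)}\le\sqrt{\mathbb E_\pi\phi\;\mathbb E_{\pi'}\phi}+\sqrt{\mathbb E_\pi(1-\phi)\;\mathbb E_{\pi'}(1-\phi)}\le2\sqrt\delta.$$

On the other hand, since $\theta'(1-\theta)-\theta(1-\theta')=\eta$,

$$1-\rho^2=\Big(\sqrt{\theta'(1-\theta)}-\sqrt{\theta(1-\theta')}\Big)^2\le\frac{\eta^2}{\theta'(1-\theta)}\le\frac{2\eta^2}\theta\le\frac12.$$

Using $1-v\ge e^{-2v}$ on $[0,1/2]$, we obtain $4\delta\ge\rho^{2N}\ge e^{-4N\eta^2/\theta}$. Hence

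$$N\ge\frac\theta{4\eta^2}\log\frac1{4\delta}=\frac{\theta k^2r^2}{36\,\epsilon^2}\log\frac1{4\delta}.$$

Finally, $m\le2k$, $K=4r$ and $H\le3\theta kr$ give $mKH\le24\,\theta k^2r^2$. This proves the second inequality in (7). ∎
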